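# Exactly Unbiased Estimation exploiting Independence Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical frequency is an unbiased estimate of a conditional probability $P(C=c\mid \mathbf E=\mathbf e)$, but it is undefined until the evidence has been observed. A known belief net structure can shorten this wait exponentially, but the usual plug-in response is biased. We show that both advantages can be had at once. For every structure and query, we construct an estimator with values in $[0,1]$ that is exactly unbiased whenever it answers. For $n$ variables with bounded in-degree and table entries bounded away from zero, it answers with high probability from $O(n)$ tuples, however rare the evidence is. Its variance on $m$ tuples then exceeds the Cramér–Rao bound by $O(n^2/m^2)$. Both orders are optimal. We also give an explicit bound for arbitrary positive tables, and a version that adapts to the cheapest reduced structure.

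## 1 Introduction

A technician who sees a pattern of a hundred alarms wants the probability that a certain part has failed. The maintenance log will almost never contain that exact pattern, so counting matching records is useless. If the technician knows which alarms are conditionally independent, the log can instead be used to fill in a belief net, and the net can supply the probability.

Greiner, Schuurmans and O'Brien [GSO] ask how to do this without bias and with the least variance. Their main result identifies the "legal" substructures of the given graph (their Theorem 3) and prefers the largest ones (their Theorem 5). This result has two limitations. Its unbiasedness is derived from consistency, and does not hold exactly on a finite sample. Its variance comparison covers only plug-in estimators on subgraphs.

This paper removes both limitations. Given

- a query $P(C=c\mid\mathbf E=\mathbf e)$,
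- any correct structure, and
- a complete sample of any fixed size,

we produce an exactly unbiased estimator. Above an explicit sample size, we compare its variance with that of *every* unbiased estimator. No bound in our main theorem involves $1/P(\mathbf e)$, or the depth or treewidth of the graph.

§2 defines the problem. §3 contains the main theorem and lower bounds showing that it is sharp. §4 treats structures whose tables are too large to fill in, and §5 discusses earlier work. The longer proofs appear in full in the Appendix.

## 2 Foundations

Let $G$ be a directed acyclic graph on variables $1,\dots,n$, numbered in topological order. Each variable has finitely many values, and at least two. Let $\mathcal M(G)$ be the set of strictly positive distributions that factor according to $G$. The sample $S=(X_1,\dots,X_m)$ is drawn iid from an unknown $P\in\mathcal M(G)$. The target is
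$$q=P(C=c\mid\mathbf E=\mathbf e),\qquad C\notin\mathbf E .$$

A *row* $r$ is a variable together with an assignment to its parents. A *cell* $z\in r$ adds a value of that variable, and $r(z)$ denotes its row. We treat rows and cells as events, so the table entries are $\theta_z=P(z)/P(r(z))$. Unless stated otherwise, **"row" and "cell" refer only to those that do not contradict $\mathbf e$.** Let $d$ be the number of cells, and set
$$p=\min_zP(z),\qquad \lambda=\sum_z\frac1{P(z)},\qquad \kappa=\frac{d+n\ln(1/p)}{p}. \tag{1}$$
The number of rows lies between $n$ and $d$, and $1/p\le\lambda\le\kappa$.

Put $\gamma_z=P(z,c\mid\mathbf e)-q\,P(z\mid\mathbf e)$, so that $|\gamma_z|\le1$. Define
$$\varphi=\sum_z\gamma_z\Big(\frac{1_z}{P(z)}-\frac{1_{r(z)}}{P(r(z))}\Big),\qquad
\sigma^2=\sum_r\frac1{P(r)}\Big[\sum_{z\in r}\frac{\gamma_z^2}{\theta_z}-\Big(\sum_{z\in r}\gamma_z\Big)^2\Big].$$
The part $\varphi_v$ of $\varphi$ contributed by variable $v$ has mean zero given the earlier variables. It follows that $\mathbb E\varphi^2=\sigma^2$. The quantity $\sigma^2/m$ is the asymptotic variance in Figure 5 of [GSO], evaluated at population values.

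We write $\bar\varphi$ for the sample average of $\varphi$, and $\|\cdot\|$ for the $L^2$ norm. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, are absolute unless we say otherwise.

As in [GSO], $\mathrm{ML}_Q$ is the empirical conditional frequency, and $\mathrm{ML}_\Theta$ is the response of the net whose tables are empirical frequencies. Both are undefined on some samples, so the definition of unbiasedness must allow for this.

**Definition 1** *An* estimator *$T$ is a possibly randomized rule that, given $S$, either abstains or answers with a real number (of finite second moment). It is* unbiased *if $\mathbb E_P[(T-q)1\{T\text{ answers}\}]=0$ for every $P\in\mathcal M(G)$. We write $\beta$ for its probability of abstaining, and $\mathrm{Var}[T]$ for its variance given that it answers.*

$\mathrm{ML}_Q$ is unbiased in exactly this sense, with $\beta=(1-P(\mathbf e))^m$.

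**Observation 2** *Consider a naïve-bayes structure with binary class $C$ and at least one feature, with all features in the evidence. No unbiased estimator always answers. Moreover, for every $m\ge2$, $\mathrm{ML}_\Theta$ is biased given that its tables and its response are defined.*

**Proof:** The mean of an estimator that always answers is a polynomial in the table entries, and $q$ is not. For the second claim, let $P(C=c)\to0$ with the other tables fixed, so that $q\to0$. Given that both classes occur, the sample has in the limit exactly one tuple with $C=c$. That tuple matches $\mathbf e$ with a fixed positive probability, so the conditional mean of $\mathrm{ML}_\Theta$ has a positive limit. ∎

**Our Goal:** We want an unbiased estimator that rarely abstains even when $m\ll1/P(\mathbf e)$, and whose variance is nearly the least possible.

## 3 Dealing with the Full Structure

**Theorem 3** *There is an absolute constant $A$ with the following property. For every structure $G$, query and sample size $m$, there is an unbiased estimator $T$ with values in $[0,1]$ such that, at every $P\in\mathcal M(G)$ with $m\ge A\kappa$,*
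$$\beta\ \le\ \frac{A\lambda^2}{m^2}\,e^{-m/(A\kappa)}\qquad\text{and}\qquad \mathrm{Var}[T]\ \le\ \frac{\sigma^2}{m}+\frac{A\lambda^2}{m^2}.$$

The estimator needs no knowledge of $p$, $\lambda$ or $\kappa$, and it remains unbiased below the threshold.

Suppose that all table entries are at least $\delta$ and all in-degrees are at most $\iota$. Then $p\ge\delta^{\iota+1}$ and $d\le n\delta^{-\iota-1}$. For fixed $\delta$ and $\iota$ we get $\lambda\le\kappa=O(n)$, although $P(\mathbf e)$ may be exponentially small.

### 3.1 Unbiased Estimator

A *pair* $u=(u_0,u_1)$ consists of two nonnegative functions of the sample with $w=u_0+u_1\le1$. Its *residual* is $U=u_1-qw$. The pair is *balanced* if $\mathbb E_PU=0$ for all $P\in\mathcal M(G)$. A balanced pair gives an unbiased estimator: answer $u_1/w$ with probability $w$, and otherwise abstain. We build such a pair in three steps.

For a nonnegative table $a=(a_z)$, let
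$$D_1(a)=\sum_{x:\ x_{\mathbf E}=\mathbf e,\ x_C=c}\ \prod_v a_{z_v(x)},$$
where $z_v(x)$ is the cell of $v$ that $x$ matches. Define $D_0$ in the same way with $x_C\ne c$, and let $D=D_0+D_1$. Then $q=D_1(\theta)/D(\theta)$. A pair is therefore balanced if its means are proportional to $(D_0(\theta),D_1(\theta))$.

**Step 1: Leave one value out of each row.** Suppose that each row $r$ has a *stack* of $k_r\ge1$ values of its variable. Call the first value the *top* and the rest the *body*. Let $\omega$ be the 0/1 table indicating the tops, $b$ the table of body counts, and $\hat\theta$ the table of frequencies in the whole stacks. Given a cap $K\ge1$, define
$$f_j=D_j(\omega)\,\min\Big\{K,\ \frac1{D((b+1)/\mathbf k)}\Big\},\qquad j=0,1,$$
where $(b+1)/\mathbf k$ has entries $(b_z+1)/k_{r(z)}$. At most one assignment $x$ agrees with the tops, so $D(\omega)\le1$ and $0\le f_j\le K$.

Let $\bar f_j$ be the average of $f_j$ over all reorderings within the stacks. Each monomial of $D_j$ uses a row at most once, so $D_j(\omega)$ averages to $D_j(\hat\theta)$. Also $\hat\theta\le(b+1)/\mathbf k\le\hat\theta+1/\mathbf k$. Hence, reading $0/0$ as $0$,
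$$D_j(\hat\theta)\min\Big\{K,\frac1{D(\hat\theta+1/\mathbf k)}\Big\}\ \le\ \bar f_j\ \le\ \frac{D_j(\hat\theta)}{D(\hat\theta)}. \tag{2}$$

**Step 2: Read the stacks from the sample.** To *read* variable $v$ from a set $I$ of tuples, do the following for each row $r$ of $v$. Choose uniformly an ordered list of $k_r$ distinct tuples of $I$ that match $r$, and record their values of $v$. The reading *fails* if some row has too few matches. We process the variables in order, in one of two ways.

- *Shared reading* reads every variable from the whole sample.
- *Destructive reading* starts with the whole sample, and after each variable deletes the tuples that supplied its tops.

Let $\Phi_j(S)$ and $\Psi_j(S)$ be the averages of $f_j\cdot1\{\text{no failure}\}$ over the random lists, under shared and destructive reading respectively. In shared reading, reordering a list has no effect on later lists, so $f_j$ may be replaced by $\bar f_j$. Thus (2) gives $\Phi_0+\Phi_1\le1$.

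However, $\Phi$ need not be balanced, because the top of one stack affects which rows its tuple matches later. Destructive reading does not have this defect.

**Lemma 4** *Under destructive reading, every function $h$ of the bodies satisfies*
$$\mathbb E\big[D_j(\omega)\,h\,1\{\text{no failure}\}\big]=D_j(\theta)\;\mathbb E\big[h\,1\{\text{no failure}\}\big].$$

**Proof:** Draw in advance one independent value from the conditional distribution of each row. Then generate the sample one variable at a time. At $v$, first choose the lists, which depend only on earlier variables. Give the tuple at the head of each list the value drawn in advance, and give all other tuples fresh draws. After a failure, use only fresh draws.

This produces the correct joint law of the sample and the lists. A tuple that receives a top is never consulted again. So the bodies and the failure event are independent of the advance draws, under which $D_j(\omega)$ has mean $D_j(\theta)$. ∎

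So $\Psi$ has the right means, while $\Phi$ has the right range. The next lemma reconciles them, and is the main step of the construction. Call a sample *short* if some row $r$ has fewer than $k_r+2d$ matches in it.

**Lemma 5** *There are functions $\Delta_j(S)$, not depending on $P$, such that for all $P\in\mathcal M(G)$,*
$$\mathbb E_P[\Phi_j+\Delta_j]=\mathbb E_P\Psi_j\qquad\text{and}\qquad|\Delta_j|\le d\,3^nK\cdot1\{S\text{ is short}\}.$$

**Step 3: Make the correction small on every sample.** Take $2s$ tuples and split them into a *pilot* half and a *main* half. Let $n_r$ be the count of row $r$ in the pilot, and $M$ the least cell count in the pilot. Call the split *admissible* if
$$M\ge12d\qquad\text{and}\qquad e^{M/200}\ge2sd^2\,(12s/M)^n. \tag{3}$$
For an admissible split, compute $\Phi_j$ and $\Delta_j$ on the main half, with $k_r=\lceil n_r/2\rceil$ and $K=e^{M/200}$. For any other split, set both to zero. Let $\bar\Phi_j$ and $\bar\Delta_j$ be the averages over all splits.

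Let $\Gamma_j(S)$ be the average of $D_j(\omega)1\{\text{no failure}\}$ under destructive reading of all $2s$ tuples with every $k_r=1$. Note that $\Gamma_0+\Gamma_1\le1$. The *core pair* is
$$u_j=\Big(1-\frac1s\Big)\big(\bar\Phi_j+\bar\Delta_j\big)+\frac{\Gamma_j}{2s}. \tag{4}$$
For an odd sample size, we omit one tuple and average over the choice of that tuple. With fewer than two tuples, we put $u=0$.

**Lemma 6** *Equation (4) defines a balanced pair, and $|u_j-\bar\Phi_j|\le2/s$.*

**Proof:** Fix a split and condition on its pilot. By Lemmas 4 and 5, the means of $\Phi_j+\Delta_j$ are proportional to $D_j(\theta)$. Lemma 4 gives the same for $\Gamma_j$. Hence $\mathbb EU=0$.

We now show that on every sample
$$|\bar\Delta_j|\le\Gamma_j/(2s). \tag{5}$$
This is trivial if no split is admissible. Otherwise, let $\mu$ be the least cell count among all $2s$ tuples. Every split has $M\le\mu$, so (3) also holds with $\mu$ in place of $M$.

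Let $N_r\ge\mu$ be the total count of row $r$. If an admissible split has a short main half, then some row satisfies
$$N_r-n_r<k_r+2d\le3n_r/4,$$
and so $n_r>N_r/2+N_r/14$. For a uniformly random split, $n_r$ is hypergeometric with mean $N_r/2$. Hoeffding's inequality [Hoe63] gives $\Pr[n_r\ge N_r/2+\epsilon N_r]\le e^{-2\epsilon^2N_r}$. Therefore
$$|\bar\Delta_j|\le d\,3^ne^{\mu/200}\cdot d\,e^{-\mu/98}\le d^23^ne^{-\mu/200}\le\frac1{2s}\Big(\frac\mu{4s}\Big)^n.$$

The reading that defines $\Gamma_j$ deletes at most $d$ tuples, so it cannot fail. Fix one assignment $x$ occurring in $D_j$. At each variable, given the earlier choices, the relevant top agrees with $x$ with probability at least $(\mu-d)/(2s)\ge\mu/(4s)$. Thus $\Gamma_j\ge(\mu/4s)^n$, which proves (5).

From (5) we get $u_j\ge0$, $\ u_0+u_1\le(1-1/s)+1/s=1$, and $|u_j-\bar\Phi_j|\le2/s$. ∎

### 3.2 Minimize Variance

We first determine what any unbiased estimator could achieve. Part (a) below is the Cramér–Rao argument, adjusted for abstention.

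**Theorem 7**

*(a) Every unbiased estimator with $\beta<1$ has $\mathrm{Var}[T]\ge(1-\beta)\sigma^2/m$.*

*(b) Let $G$ be a binary naïve-bayes structure with $k\ge2$ features, and let $\mathbf e$ set every feature to 1. Let $P$ make all variables independent, with $P(C=c)=1/4$ and $P(E_i=1)=\eta\le1/2$. If $m\ge\lambda$, then every unbiased estimator with $\beta\le\lambda/(20000\,m)$ at $P$ has*
$$\mathrm{Var}[T]\ \ge\ \frac{\sigma^2}m+\frac{\lambda^2}{20000\,m^2}.$$
*For any $m$, an unbiased estimator with values in $[0,1]$ answers at this $P$ with probability at most $14m/\lambda$.*

**Proof of (a):** For small $t$, the distribution $P_t=P\prod_v(1+t\varphi_v)$ lies in $\mathcal M(G)$. Its response $q(t)$ satisfies
$$q'(0)=\mathbb E[(1\{C=c\}-q)\varphi\mid\mathbf e]=\sigma^2.$$
Let $W=(T-q(0))1\{T\text{ answers}\}$. Unbiasedness gives
$$\mathbb E_{P_t}W=(1-\beta(t))\,(q(t)-q(0)). \tag{6}$$
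Differentiating at zero yields
$$\mathbb E[W\bar\varphi]=(1-\beta)\sigma^2/m. \tag{7}$$
Now apply Cauchy–Schwarz, with $\mathbb EW^2=(1-\beta)\mathrm{Var}[T]$ and $\mathbb E\bar\varphi^2=\sigma^2/m$. ∎

To approach this bound, it suffices to make the residual close to $\bar\varphi$.

**Lemma 8** *The estimator of a balanced pair satisfies*
$$\mathrm{Var}[T]\ \le\ \|U\|^2+2\beta\ \le\ \sigma^2/m+\|U-\bar\varphi\|^2+2\beta .$$

**Proof:** Since $|U|\le w$, we have $(1-\beta)\mathrm{Var}[T]=\mathbb E[U^2/w]\le\|U\|^2+\beta$. Together with $\mathrm{Var}[T]\le1$, this gives the first inequality. Since $U=\mathbb E[W\mid S]$, equation (7) gives $\|U\|^2=\|U-\bar\varphi\|^2+(1-2\beta)\sigma^2/m$. ∎

**Lemma 9** *There is an absolute constant $A_1\ge1$ such that, if $m\ge A_1\kappa$, the core pair on $m$ tuples satisfies*
$$\|U-\bar\varphi\|+\|1-w\|=O(\lambda/m)\qquad\text{and}\qquad\mathbb Ew\ge1/2 .$$

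It remains to reduce the probability of abstaining. Given $s$ tuples and a guess $\hat\kappa$, *batching* forms $J=\lfloor s/\lceil4A_1\hat\kappa\rceil\rfloor$ disjoint batches of size $\lceil4A_1\hat\kappa\rceil$. It runs the core estimator independently on each batch and averages the answers, abstaining if there are none. If $\hat\kappa=\infty$, we take $J=0$.

Given which batches answer, the answers are independent, with mean $q$ and variance at most $1/4$. So batching is unbiased for every guess. It defines a balanced pair by $w=\Pr[T\text{ answers}\mid S]$ and $u_1=\mathbb E[T\,1\{T\text{ answers}\}\mid S]$.

If $\kappa\le4\hat\kappa$, the number $L$ of answers is binomial with success probability at least $1/2$. This pair then satisfies
$$\beta\le2^{-J},\qquad\|U\|^2\le\tfrac14\,\mathbb E\frac2{L+1}\le\frac1{J+1}. \tag{8}$$

**Proof of Theorem 3:** Take four disjoint parts of the sample, each of size $s=\lfloor m/4\rfloor$. Let $u^{(1)}$ and $u^{(2)}$ be the core pairs of the first two parts. Let $\hat p$ be the least cell frequency in the third, and obtain $\hat\kappa$ by putting $\hat p$ for $p$ in (1). Let $u^{(3)}$ be the batching pair of the fourth part with this guess. Define
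$$u=u^{(1)}+(1-w^{(1)})\,u^{(2)}+(1-w^{(1)})(1-w^{(2)})\,u^{(3)}.$$
By independence, this is a balanced pair with $\beta=\beta^{(1)}\beta^{(2)}\beta^{(3)}$. Average it over all orderings of the $m$ tuples, and let $T$ be the estimator of the averaged pair. (If $m<4$, let $T$ abstain.)

Suppose that $m\ge A\kappa$, with $A$ large. By Chernoff's bound, $\hat p\in[p/2,2p]$ except with probability $2de^{-sp/8}=e^{-\Omega(m/\kappa)}$. Since $n\le d$, this implies $\hat\kappa\in[\kappa/4,4\kappa]$. So (8) gives $\beta^{(3)}\le e^{-\Omega(m/\kappa)}$. Lemma 9 gives $\beta^{(1)}\beta^{(2)}=O(\lambda^2/m^2)$, and the bound on $\beta$ follows.

Before averaging, $|U-U^{(1)}|\le1-w^{(1)}$. By Lemma 9, $U$ is therefore within $O(\lambda/m)$ in $L^2$ of the mean of $\varphi$ over the first part. Averaging over orderings turns that mean into $\bar\varphi$, and cannot increase the distance. Lemma 8 completes the proof. ∎

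Three comments help to interpret the theorem.

(1) By Theorem 7(a), if $m\ge A\kappa$, then every unbiased competitor $T'$ with abstention probability $\beta'<1$ satisfies
$$\mathrm{Var}[T]\le\frac{\mathrm{Var}[T']}{1-\beta'}+\frac{A\lambda^2}{m^2}.$$
The competitor need not come from a subgraph. It may even be tuned to the true $P$.

(2) By Theorem 7(b), the remainder $\lambda^2/m^2$ cannot in general be improved by more than a constant factor. In that example $\kappa=O(\lambda\ln(1/p))$, so the sample threshold is optimal up to the factor $\ln(1/p)$. Taking $\eta=1/2$ shows that the orders $n$ and $n^2/m^2$ in the abstract are both optimal.

(3) Exact minimality at every $P$ is not generally possible, even among estimators that always answer. Take $X\to Z\leftarrow Y$ with $X,Y\in\{\pm1\}$ and $Z\in\{0,1\}$, the query $P(Z=1)$, and $m\ge3$. At the uniform distribution $\varphi=Z-q$, so the equality case of Theorem 7(a) makes $\mathrm{ML}_Q$ the only minimizer. But
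$$\mathrm{ML}_Q-\frac1{4m}\sum_iX_iY_i+\frac1{4m(m-1)}\sum_{i\ne i'}X_iY_{i'}$$
is also unbiased. When $X$ and $Y$ are uniform and $P(Z=1\mid X,Y)=\frac12+\frac14XY$, its variance is $\frac3{16m}+\frac1{16m(m-1)}$. This is less than the variance $\frac1{4m}$ of $\mathrm{ML}_Q$.

## 4 Dealing with Reduced Structures

A variable with many parents makes $\kappa$ exponentially large. This is the situation in which [GSO] delete arcs. We can let the data choose among such reductions without introducing bias.

**Definition 10** *A* reduction *is a directed acyclic graph $H$ on a subset of the variables that includes $C$, with two properties for every $P\in\mathcal M(G)$: the marginal of $P$ on this subset lies in $\mathcal M(H)$, and dropping the evidence outside the subset leaves $q$ unchanged.*

These are the analogues of conditions C#3 and C#2 of [GSO], except that $H$ need not be a subgraph. Each reduction has its own cells and its own cost $\kappa_H$, given by (1).

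Let $\mathcal H$ be a family of reductions that contains $G$. We also count $\mathrm{ML}_Q$ as a member, with the single cell $\mathbf E=\mathbf e$ and cost $1/P(\mathbf e)$. Let $\kappa_*$ be the least cost of a member, and $N$ the number of distinct events that occur as cells of members.

**Theorem 11** *There is an absolute constant $A_2$ with the following property. For every $\mathcal H$ and $m$, there is an unbiased estimator with values in $[0,1]$ such that, whenever $m\ge A_2\kappa_*\ln^2(2N)$,*
$$\beta\le e^{-\sqrt{m/(A_2\kappa_*)}}\qquad\text{and}\qquad\mathrm{Var}[T]\le\frac{\sigma^2}m+A_2\min\Big\{\frac{\kappa^2}{m^2},\ \frac{\kappa_*}m\Big\}.$$
*Moreover, $\sigma^2=O(\kappa_*)$.*

For binary variables $N\le3^n$, even if $\mathcal H$ contains every reduction. A single estimator therefore answers after $O(n^2\kappa_*)$ tuples, and attains the efficiency of the full structure as the sample grows.

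The asymptotic content of Theorem 5 of [GSO] also follows from our results. Apply Theorem 3 to a reduction $H$, apply Theorem 7(a) to $G$, and let $m\to\infty$. This gives $\sigma^2\le\sigma_H^2$.

## 5 Related Results

The problem and the variance formula come from [GSO]. Van Allen *et al.* [VSGH08] and Hooper *et al.* [HAGH09] approximate the posterior mean and variance of a response. Rotnitzky and Smucler [RS20] and Guo, Perković and Rotnitzky [GPR23] develop efficient influence functions and graph reductions for belief net models. Our $\varphi$ is such an influence function. Their efficiency guarantees are asymptotic, and do not give exact unbiasedness.

Lee, Tiberi and Zanella [LTZ19] and Kuntz, Crucinio and Johansen [KCJ22] construct unbiased, low-variance estimates of products of expectations and of integrals against product measures. Destructive reading resembles the device in [LTZ19] of discarding one particle per factor. A conditional query is a ratio, however, and a ratio of unbiased estimates is generally biased. The idea of removing that bias by reweighting the samples goes back to Lahiri [Lah51] and Midzuno [Mid52], and Step 1 implements it through abstention. Averaging over orderings is the usual Rao–Blackwell step. The three-call recursion in Lemma 5 resembles Bennett's pebbling argument [Ben89].

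Bernoulli factories produce exact draws from functions of unknown probabilities [MP05, PS22]. The closest results concern scalability. Stumpf-Fétizon and Gonçalves [SG25] obtain polynomial cost for odds that factor into many terms, as naïve-bayes odds do. Blanchet, Jin and Liu [BJL26, §4.2.2] use initial estimates to sample paths with unknown weights in a layered graph. These methods may request independent coin flips until they stop. In our problem the sample size is fixed, and the number of draws available for a row depends on the values drawn in other rows. Stopping a factory when the data run out can bias its output. Lemmas 5 and 6 handle this dependence while letting all variables share the same tuples.

We know of no earlier estimator that is exactly unbiased for arbitrary structures and queries at a sample size linear in $n$, or that attains the remainder in Theorem 3.

## 6 Conclusion

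### 6.1 Future work

Our results concern sample size and variance. The estimator is given by explicit finite averages, but we do not claim that it can be evaluated in polynomial time, even when inference in $G$ is easy. Finding an efficient implementation is the main open question. We also leave open whether the factor $\ln(1/p)$ can be removed from the threshold, and how to treat incomplete tuples.

### 6.2 Contributions

For every correct structure and every query, we gave an exactly unbiased estimator whose finite-sample variance is within $O(\lambda^2/m^2)$ of the Cramér–Rao bound. In the worst case, this remainder is optimal up to a constant factor, and the required sample size is optimal up to a factor of $\ln(1/p)$. When the full tables cannot be filled in, a data-driven choice among reduced structures preserves exact unbiasedness.

## A Proofs

**Proof of Lemma 5:** Write $S_{<v}$ for the sample restricted to the variables before $v$. Let $g$ be a function of the stacks of variables $v,\dots,n$, with values in $[0,K]$. Let $\langle g\rangle_{v,I}$ be the average of $g\cdot1\{\text{no failure}\}$ when all these variables are read from the index set $I$. This average is a function of $S$.

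*Claim.* For $i\notin I$, there is a function $\Delta(S)$, not depending on $P$, with the following three properties.

- For all $P\in\mathcal M(G)$, $\ \mathbb E_P[\langle g\rangle_{v,I\cup\{i\}}-\langle g\rangle_{v,I}-\Delta\mid S_{<v}]=0$.
- $|\Delta|\le3^{n-v}K$.
- $\Delta=0$ unless some row $r$ has fewer than $k_r+n-v$ matches in $I$.

We use downward induction on $v$. For $v=n+1$, the function $g$ is constant and we take $\Delta=0$. For $v\le n$, we define $\Delta$ separately for each value of $S_{<v}$. That value determines which tuples match the rows of $v$.

If some row $r$ of $v$ has fewer than $k_r$ matches in $I$, let $\Delta$ be the whole difference. Its absolute value is at most $K$.

Otherwise, couple the two readings of $v$ as follows. Choose the lists from $I\cup\{i\}$. If $i$ appears, replace it by a uniformly chosen unused index $i'\in I$ that matches the same row. Such an index exists, and by symmetry the new lists are uniform lists from $I$.

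Fix an outcome of this coupling. Substituting the two resulting sets of stacks for $v$ into $g$ gives functions $g^+$ and $g^-$ of the later stacks. Both are determined by $S_{<v+1}$, so the induction hypothesis applies to them for each value of $S_{<v+1}$.

If $i$ did not appear, then $g^+=g^-$, and one use of the hypothesis suffices. If it did appear, consider the chain
$$\langle g^+\rangle_{v+1,I\cup\{i\}}\to\langle g^+\rangle_{v+1,I}\to\langle g^+\rangle_{v+1,I\setminus\{i'\}}\to\langle g^-\rangle_{v+1,I\setminus\{i'\}}\to\langle g^-\rangle_{v+1,I}.$$
The first, second and fourth differences are covered by the induction hypothesis.

The third difference has the form $F(X_{i,v},S')-F(X_{i',v},S')$ for a single function $F$, where $S'$ consists of the tuples in $I\setminus\{i'\}$. Given $S_{<v}$, the entries $X_{i,v}$ and $X_{i',v}$ have the same law and are independent of $S'$. So this difference has conditional mean zero under every $P\in\mathcal M(G)$, and needs no correction.

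Add the at most three corrections, with their signs, and average over the coupling. The result is bounded by $3\cdot3^{n-v-1}K$. It vanishes unless some row has fewer than $k_r+n-v-1$ matches in $I$ or in some $I\setminus\{i'\}$. Such a row has fewer than $k_r+n-v$ matches in $I$. This proves the claim.

Now pass from shared to destructive reading by turning on the deletions after variable 1, then those after variable 2, and so on. When the deletions after $v$ are turned on, the lists for variables up to $v$ keep the same law, which depends only on $S_{<v}$. Fix these lists and $S_{<v+1}$, and suppose that no failure has yet occurred. The change replaces some $\langle g\rangle_{v+1,I}$ by the same expression with the tuples that supplied the tops of $v$ removed from $I$. Apply the claim to remove them one at a time, and average the corrections over the lists.

There are at most $d$ removals in all, so the total correction is at most $d3^nK$. Every index set involved omits at most $d$ tuples. The correction therefore vanishes unless some row has fewer than $k_r+n+d\le k_r+2d$ matches in $S$. ∎

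**Proof of Lemma 9:** It suffices to treat $m=2s$, since averaging over an omitted tuple cannot increase either norm. By Lemma 6 and the same convexity argument, it suffices to prove, for one fixed split, that
$$\|\Phi_1-q(\Phi_0+\Phi_1)-\bar\varphi_{\rm main}\|+\|1-\Phi_0-\Phi_1\|=O(\lambda/s). \tag{9}$$
Here $\bar\varphi_{\rm main}$ is the mean of $\varphi$ on the main half, and its average over splits is $\bar\varphi$. The bound $\mathbb Ew\ge1/2$ then follows by enlarging $A_1$.

*Negligible events.* We have $2sp\ge A_1(d+n\ln(1/p))$ and $\ln s=\ln(sp)+\ln(1/p)$. So for large $A_1$, each probability of the form $O(d)e^{-\Omega(sp)}$ below is $O(s^{-4})$. Call such an event *negligible*. The quantities we compare on these events are bounded by $O(\lambda)=O(s)$; for example, $|\varphi|\le\lambda$. A negligible event therefore contributes $O(1/s)$ to their $L^2$ distance.

Call a half *typical* if every row and cell count in it is within 25% of its expectation. By Chernoff's bound, an atypical half is negligible.

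Fix a typical pilot. Then $3sp/4\le M\le5sp/4$, so (3) holds for large $A_1$. Moreover,
$$K\ge(12s/M)^n\ge(2/p)^n,\qquad\tfrac38sP(r)\le k_r\le\tfrac34sP(r).$$
Put $\alpha_z=1/(k_{r(z)}\theta_z)$ and $\alpha=\sum_z\alpha_z$. Then $\alpha\le8\lambda/(3s)\le1$.

*Independent stacks.* For the analysis only, modify shared reading so that a row with too few matches receives a stack of fresh draws from its conditional distribution. Given everything generated before variable $v$, the stacks of $v$ then consist of independent draws from their rows. Hence all entries of all stacks are independent.

Let $\xi_z=\hat\theta_z/\theta_z-1$. The binomial moment formulas give
$$\mathbb E\xi_z=0,\qquad\mathbb E\xi_z^2\le\alpha_z,\qquad|\mathbb E\xi_z^3|+\mathbb E\xi_z^4=O(\alpha_z^2).$$
For an assignment $x$ that agrees with $\mathbf e$, let $R(x)=\prod_v(1+\xi_{z_v(x)})$ and $\nu=\sum_v\mathbb E\xi_{z_v(x)}^2\le\alpha$. The factors are independent, so $\mathbb ER(x)^i=1+\binom i2\nu+O(\alpha^2)$ for $i\le4$. Consequently
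$$\mathbb E(R(x)-1)^4=O(\alpha^2),\qquad\mathbb E\Big(R(x)-1-\sum_v\xi_{z_v(x)}\Big)^2=\mathbb ER(x)^2-1-\nu=O(\alpha^2). \tag{10}$$
Define
$$B=\frac{D(\hat\theta)}{D(\theta)}=\sum_xP(x\mid\mathbf e)R(x),\qquad\ell=\sum_z\gamma_z\xi_z,$$
$$F=\frac{D_1(\hat\theta)-qD(\hat\theta)}{D(\theta)}=\sum_xP(x\mid\mathbf e)\,(1\{x_C=c\}-q)\,(R(x)-1).$$
Note that $|\ell|\le\lambda$. By (10) and Minkowski's inequality, $\|F-\ell\|=O(\alpha)$, and both $F$ and $B-1$ have $L^4$ norm $O(\sqrt\alpha)$.

Since $k_{r(z)}\theta_z\ge3sp/8$, we have $\hat\theta_z\ge\theta_z/2$ for all $z$ outside a negligible event. When this holds,
$$D(\hat\theta)\ge(p/2)^n\ge1/K,\qquad D(\hat\theta+1/\mathbf k)\le e^{2\alpha}D(\hat\theta).$$
So (2) gives $\bar f_j=D_j(\hat\theta)/D(\hat\theta)+O(\alpha)$. Also, $\hat q=D_1(\hat\theta)/D(\hat\theta)$ satisfies $F=(\hat q-q)B$ and $|\hat q-q|\le1$. Hence
$$|\hat q-q-F|=|\hat q-q|\,|1-B|\le(|F|+|1-B|)\,|1-B|.$$
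Combining these bounds,
$$\|\bar f_1-q(\bar f_0+\bar f_1)-\ell\|+\|1-\bar f_0-\bar f_1\|=O(\lambda/s). \tag{11}$$

*Returning to the sample.* Let $N_r$ and $N_z$ now denote counts in the main half. If that half is typical, no fresh draws are used. In that case $\mathbb E[\bar f_j\mid S]=\Phi_j$, and
$$\mathbb E[\ell\mid S]=\sum_r\ell_r,\qquad\bar\varphi_{\rm main}=\sum_r\frac{N_r}{sP(r)}\,\ell_r,\qquad\text{where }\ \ell_r=\sum_{z\in r}\gamma_z\Big(\frac{N_z}{N_r\theta_z}-1\Big).$$
Conditional expectation contracts $L^2$. So (9) follows from (11) once we compare these two sums on typical samples.

Let $\lambda_r=\sum_{z\in r}1/P(z)$. If $N_r\ge\frac34sP(r)$, then
$$\mathbb E[\ell_r^2\mid N_r]\le\sum_{z\in r}\frac1{N_r\theta_z}\le\frac{4\lambda_r}{3s}.$$
In addition, $\mathbb E\big(1-N_r/(sP(r))\big)^2\le1/(sP(r))\le\lambda_r/s$. So on typical samples, row $r$ contributes at most $2\lambda_r/s$ to the $L^2$ distance between the two sums. The total is at most $2\lambda/s$. ∎

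**Proof of Theorem 7(b):** Put
$$Z=1\{C=c\}-\tfrac14,\qquad\varepsilon_i=E_i/\eta-1,\qquad\rho=\mathbb E\varepsilon_i^2=(1-\eta)/\eta,\qquad h=k\rho\ge2.$$
With $g=3/16$, we have $\mathbb EZ^2=g$, $\ \mathbb EZ^3=g/2$ and $\mathbb EZ^4=7g^2/3$. The definitions give
$$\varphi=Z\Big(1+\sum_i\varepsilon_i\Big),\qquad\sigma^2=g(1+h),\qquad\lambda=\tfrac{16}3\Big(1+\frac k\eta\Big)\in\big[h,\tfrac{40}3h\big].$$
An unbiased estimator with values in $[0,1]$ has variance at most $q(1-q)=g$. So part (a) gives $1-\beta\le m/(1+h)\le14m/\lambda$, which is the last claim.

For the variance bound, use the curve $P_t=P\prod_i(1+tZ\varepsilon_i)$, which lies in $\mathcal M(G)$ for small $t$. Along it,
$$q(t)-q=\frac{\mathbb E[Z(1+tZ\rho)^k]}{\mathbb E(1+tZ\rho)^k},\qquad q'(0)=gh,\qquad q''(0)=\frac{k(k-1)\rho^2g}2\ge\frac{gh^2}4.$$
Let $\psi=Z\sum_i\varepsilon_i$ and $\chi=Z^2\sum_{i\ne i'}\varepsilon_i\varepsilon_{i'}$. At $t=0$, the likelihood ratio of the sample has first derivative $\sum_a\psi(X_a)$ and second derivative
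$$\Lambda=\sum_{a\ne a'}\psi(X_a)\psi(X_{a'})+\sum_a\chi(X_a).$$
By independence, $\mathbb E[\Lambda\bar\varphi]=0$ and
$$\mathbb E\Lambda^2\le2m(m-1)g^2h^2+\tfrac{14}3mg^2h^2\le5m^2g^2h^2.$$
Cauchy–Schwarz gives $|\beta'(0)|\le\sqrt{\beta mgh}$. The hypotheses imply $\beta\le h/(1000m)\le1/1000$. Differentiating (6) twice along this curve, we get
$$\mathbb E[W\Lambda]=(1-\beta)q''(0)-2\beta'(0)q'(0)\ge gh^2\Big(\frac{0.999}4-2\sqrt{g/1000}\Big)\ge0.22\,gh^2.$$
Apply Bessel's inequality to $W$ and the orthogonal variables $\bar\varphi$ and $\Lambda$. Using (7) and $\sigma^2\le\frac32gh$,
$$\mathrm{Var}[T]\ge(1-\beta)\frac{\sigma^2}m+\frac{0.22^2\,h^2}{5m^2}\ge\frac{\sigma^2}m+0.009\,\frac{h^2}{m^2}.$$
Since $h\ge3\lambda/40$, the last term is at least $\lambda^2/(20000m^2)$. ∎

**Proof of Theorem 11:** Every member $H$ has an unbiased $[0,1]$-valued estimator that answers with probability at least $1/2$ on $A_1\kappa_H$ or more tuples. This is either its core estimator or $\mathrm{ML}_Q$. So batching and (8) apply to every member. Theorem 7(a), applied to the cheapest member on $\lceil A_1\kappa_*\rceil$ tuples, gives $\sigma^2=O(\kappa_*)$.

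*The estimator.* Take three disjoint parts of size $s=\lfloor m/3\rfloor$, and abstain if $s=0$. Let $u^{(1)}$ be the core pair of $G$ on the first part. From the cell frequencies $\hat P$ in the second part, compute plug-in costs $\hat\kappa_H$ and their minimum $\hat\kappa_*$. Let $u^{(2)}$ be the batching pair of a minimizing member on the third part, with guess $\hat\kappa_*$.

Let $Y$ be the indicator of the event $\hat\kappa_G^2\le m\hat\kappa_*<\infty$, and put
$$u=Yu^{(1)}+(1-Yw^{(1)})\,u^{(2)}.$$
This pair is balanced given the second part, and hence balanced. Average it over all orderings of the sample, and use the resulting estimator.

*Accuracy of the costs.* Let $\tau=\sqrt{m\kappa_*}$. Let $\mathcal A$ be the event that each of the $N$ cells satisfies the following:

- if $P(z)\ge1/(8\tau)$, then $\hat P(z)\in[P(z)/2,\,2P(z)]$;
- if $P(z)<1/(8\tau)$, then $\hat P(z)\le1/(4\tau)$.

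For large $A_2$, Chernoff's bound gives
$$\Pr[\mathcal A^c]\le2Ne^{-s/(64\tau)}\le e^{-\Omega(\sqrt{m/\kappa_*})}.$$
On $\mathcal A$, suppose that $\kappa_H\le8\tau$ or $\hat\kappa_H<4\tau$. Then every cell of $H$ has probability at least $1/(8\tau)$, and so $\hat\kappa_H\in[\kappa_H/4,4\kappa_H]$. Since $\kappa_*\le\tau/2$, the following all hold on $\mathcal A$:

- $\kappa_*/4\le\hat\kappa_*\le4\kappa_*$, and the selected member has cost at most $4\hat\kappa_*$;
- $Y=1$ if $\kappa\le\tau/8$;
- $Y=0$ if $\kappa>8\tau$.

By (8), $\|U^{(2)}\|^2=O(\kappa_*/m)$ and $\beta\le\beta^{(2)}\le e^{-\Omega(\sqrt{m/\kappa_*})}$. In particular, both $\beta$ and $\Pr[\mathcal A^c]$ are $O(\kappa_*^2/m^2)$. For large $A_2$, Lemma 9 applies to $u^{(1)}$ whenever $\kappa\le8\tau$.

*Case $\kappa\le\tau/8$.* The minimum in the theorem is $\kappa^2/m^2$. Before averaging,
$$|U-U^{(1)}|\le1-w^{(1)}+2\cdot1_{\mathcal A^c}.$$
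As in the proof of Theorem 3, the averaged residual is within $O((\lambda+\kappa_*)/m)=O(\kappa/m)$ of $\bar\varphi$. Lemma 8 gives the claim.

*Case $\kappa>\tau/8$.* The minimum is at least $\kappa_*/(64m)$. Before averaging, $|U|\le Y|U^{(1)}|+|U^{(2)}|$. If $\kappa>8\tau$, the first term vanishes on $\mathcal A$. Otherwise,
$$\|U^{(1)}\|^2\le2\sigma^2/s+O(\kappa^2/m^2)=O(\kappa_*/m).$$
In both cases $\|U\|^2=O(\kappa_*/m)$. Averaging does not increase this norm, so the first inequality of Lemma 8 gives the claim. ∎
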